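# The Approximation Threshold of Unit Ball Segmentation

Claude

*Autonomous unpublished manuscript*

The segmentation problem over the Euclidean ball, also known as spherical $k$-means, asks for a partition of $n$ vectors into $k$ groups that maximizes the total length of the group sums. Let $E_k$ be the expected maximum of $k$ independent standard Gaussians, and let $\alpha_k=\sqrt k\,E_k/(k-1)$. For $k=2$ and every fixed $k\ge5$, we give a polynomial-time algorithm with ratio $\alpha_k-\epsilon$. For every $k\ge 2$, the randomized Exponential Time Hypothesis excludes ratio $\alpha_k+\epsilon$. The algorithm rests on a sharp inequality that compares the maximum of an arbitrary random vector with a Gaussian maximum. We also characterize, up to quasi-polynomial time, the 0/1 optimization problems whose segmented versions have constant-factor approximations.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]

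Additional Key Words and Phrases: Segmentation, spherical $k$-means, semidefinite programming, Gaussian maxima

## 1. INTRODUCTION

Few optimization problems are easier than maximizing a linear function over a ball. Suppose a firm chooses a policy $x\in\mathbf R^d$ of length at most one, and customer $i$ derives utility $\langle v_i,x\rangle$ from it. The best policy points along $\sum_i v_i$. The question becomes much harder once the firm can offer several policies and let each customer take a favorite.

UNIT BALL SEGMENTATION. Given $v_1,\dots,v_n\in\mathbf R^d$ and an integer $k\ge2$, find $x_1,\dots,x_k$, each of length at most one, that maximize
$$F(x)=\sum_{i=1}^n\max_{1\le j\le k}\langle v_i,x_j\rangle .$$

Equivalently, the optimum OPT is the maximum of $\sum_j\big|\sum_{i\in S_j}v_i\big|$ over partitions $S_1,\dots,S_k$ of the customers. When the $v_i$ are unit vectors, this is clustering by cosine similarity, the *spherical $k$-means* objective of Dhillon and Modha [2001].

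We determine how well this problem can be approximated. With $E_k$ as above, put
$$\alpha_k=\frac{\sqrt k\,E_k}{k-1}.$$
Thus $\alpha_2=\sqrt{2/\pi}$, $\alpha_5\approx0.650$, $\alpha_{10}\approx0.541$, and $\alpha_k\sim\sqrt{2\ln k/k}$. By *randomized ETH* we mean the hypothesis that 3SAT with $m$ clauses has no randomized algorithm running in time $2^{o(m)}$ [Impagliazzo et al. 2001].

THEOREM 1.1. *Fix $k\ge2$ and $\epsilon>0$.*

(1) *If $k\notin\{3,4\}$, a randomized polynomial-time algorithm approximates* UNIT BALL SEGMENTATION *within $\alpha_k-\epsilon$.*

(2) *Under randomized ETH, no randomized polynomial-time algorithm achieves $\alpha_k+\epsilon$, even when all $v_i$ are unit vectors.*

For $k=3$ and $k=4$ we fall short. There we achieve $\alpha_5-\epsilon$, against upper limits of $\alpha_3\approx0.733$ and $\alpha_4\approx0.686$.

### Earlier Work

Kleinberg, Papadimitriou and Raghavan [2004] introduced segmentation problems, and the unit ball heads their list of hard examples. Their general algorithm is greedy. It has a constant ratio, independent of $k$, whenever the best additional policy can be approximated within a constant. They note that this is possible for polytopes with polynomially many vertices, and ask where else it is possible.

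For $k=2$ and $\sum_i v_i=0$, our objective is $\max_{s\in\{\pm1\}^n}|\sum_i s_iv_i|$, the square root of the little Grothendieck objective. Nesterov [1998] obtained the ratio $\sqrt{2/\pi}$, and Briët, Regev and Saket [2017] proved that doing better is NP-hard. By Khintchine's inequality, the same algorithm gives ratio $1/\sqrt{\pi k}$ for general $k$. We know of no earlier guarantee of larger order, and of no earlier hardness bound that tends to zero with $k$. Khot and Naor [2009] study the sum of the *squared* lengths of the group sums. That problem behaves differently, having a constant-factor approximation for all $k$.

### Overview of the Results

Section 2 proves the inequality behind the algorithm. Let $k=2$ or $k\ge5$, and let $Z$ be any random vector in $\mathbf R^k$ with mean $\mu$ and covariance $C$. Let $G\sim N(0,C)$, and let $\xi$ be an independent random sign with mean $\alpha_k$. Then
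$$\mathbb E\max_j(\xi\mu_j+G_j)\ \ge\ \alpha_k\,\mathbb E\max_jZ_j .\tag{1}$$
Equality holds when $Z$ is a uniformly random coordinate vector.

Section 3 turns (1) into an algorithm. It also obtains ratio $(1-o(1))\alpha_k$ in time polynomial in $k$. Three ingredients are borrowed: rounding by Gaussian maxima [Frieze and Jerrum 1997], exponential clocks [Buchbinder et al. 2013], and enumeration over a low-dimensional subspace [Arora et al. 2015]. The main new step is to combine two races of exponential clocks so that no constant is lost.

Section 4 proves the lower bound. It starts from the hardness of optimizing over unentangled quantum states, as Barak et al. [2012] did for the $2\to4$ norm. The analysis uses the fourth moment theorem and Mulgund's [2026] proof of the simplex mean width conjecture.

Section 5 returns to the question about greedy algorithms. For 0/1 decision sets with linear utilities, we deduce from a theorem of Chan [2016] that having few feasible solutions is essentially the only way to get a constant ratio.

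Semidefinite programs, singular vectors and Gaussian samples are computed to polynomially many bits throughout, and the errors are absorbed in $\epsilon$.

## 2. A COMPARISON INEQUALITY FOR MAXIMA

### 2.1 An Exponential Race

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Define $R$ on $(0,\infty)$ by
$$R(y)=\varphi(x)/\Phi(x),\qquad\text{where } y=-\ln\Phi(x),$$
and put
$$\psi(q)=\int_0^\infty R(qu)\,e^{-u}\,du .$$
Let $0<q<1$ and $t=1/q$. Changing variables gives $\psi(q)=t\int\varphi^2\Phi^{t-2}$. For a standard Gaussian $h$, integration by parts then gives
$$\mathbb E\big[h\,\Phi(h)^{t-1}\big]=(1-q)\,\psi(q).\tag{2}$$
In particular, $\psi(1/k)=E_k/(k-1)=\alpha_k/\sqrt k$.

LEMMA 2.1. *Let $q\in\mathbf R^k$ be a positive probability vector, and let $0\le c_l\le\psi(q_l)$ for each $l$. There are a standard Gaussian vector $h\in\mathbf R^k$ and a random index $J$ such that, for all $j$ and $l$,*
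$$\Pr[J=j]=q_j,\qquad \mathbb E[h_l\mathbf 1_{J=j}]=c_l(\delta_{jl}-q_j).$$

PROOF. The variables $Y_l=-\ln\Phi(h_l)/q_l$ are independent exponentials with rates $q_l$. Let $J$ be the index of the smallest. Then $\Pr[J=j]=q_j$ and $\Pr[J=l\mid h_l]=\Phi(h_l)^{1/q_l-1}$. By (2), $\mathbb E[h_l\mathbf 1_{J=l}]=(1-q_l)\psi(q_l)$.

Among the indices other than $l$, the winner is $j$ with probability $q_j/(1-q_l)$, independently of its winning time and of $h_l$. So for $j\ne l$,
$$\mathbb E[h_l\mathbf 1_{J=j}]=\frac{q_j}{1-q_l}\,\mathbb E[h_l\mathbf 1_{J\ne l}]=-q_j\psi(q_l).$$
Finally, keep $J$ and replace $h_l$ by $\tau_l h_l+\sqrt{1-\tau_l^2}\,h_l'$, where $\tau_l=c_l/\psi(q_l)$ and $h'$ is a fresh Gaussian vector. ∎

### 2.2 A Tangent Line

We need to know that $\psi$, as a function of $\sqrt q$, lies above its tangent at $q=1/k$.

LEMMA 2.2. *Let $k\ge5$. Then $\alpha_k^2<1/2$, and there is $\beta\in(\alpha_k,1)$ such that for all $Q>0$,*
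$$\psi(Q/k)\ \ge\ \frac{\alpha_k}{\sqrt k}\left(1+\frac{\sqrt Q-1}{\beta}\right).$$

PROOF. Put $\rho=RR'$. Differentiation gives $R'=x+R$ and $RR''=\rho-1$. Also $\rho=\nu'(-x)$, where $\nu=\varphi/(1-\Phi)$. Sampford [1953] proved that $0<\nu'<1$ and $\nu''>0$. Hence $\rho$ is increasing in $y$, and $R$ is increasing and concave, with $R(0+)=0$. At $y=\ln2$ we have $x=0$ and $R^2=\rho=2/\pi$.

Let $H(y)=\sqrt{\pi y}\,R'(y)$. We claim that
$$H\text{ is strictly increasing on }(0,\ln2],\qquad H\ge1\text{ on }[\ln2,\infty).\tag{3}$$
For the second claim, $R^2=2\int_0^y\rho\le2y\rho$. So for $y\ge\ln 2$ we have $H^2=\pi y\rho^2/R^2\ge\pi\rho/2\ge1$.

For the first claim, $H'$ has the sign of $\Delta=(1+2y)\rho-2y$, and $\Delta(\ln2)>0.13$. Using $\rho'=R'^2+\rho-1$, we find that at any zero of $\Delta$,
$$(1+2y)\Delta'=4y^2/R^2-3-2y .$$
The right side is negative on $(0,\ln2)$:

- If $y\ge0.01$, concavity of $R$ gives $4y^2/R^2\le2\pi(\ln2)^2<3.02$.
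- If $y<0.01$, then $R/y\ge R'>x>2$.

But $\Delta'$ would be nonnegative at the largest zero below $\ln2$. So there is no such zero, and (3) follows.

Now let $\chi(s)=\psi(s^2)$. Differentiating under the integral shows that $\chi'(s)$ is the mean of $H$ under the probability density proportional to $\sqrt y\,e^{-y/s^2}$. Suppose $\chi'(s_0)=c<1$. By (3), $H-c$ changes sign once, from negative to positive, at some point $y_c$. With $\kappa=s_0^{-2}-s^{-2}$, the sign of $\chi'(s)-c$ is that of
$$\int_0^\infty(H(y)-c)\,(e^{\kappa y}-e^{\kappa y_c})\sqrt y\,e^{-y/s_0^2}\,dy,$$
which is the sign of $\kappa$. We have shown:
$$\text{if }\chi'(s_0)<1,\text{ then }\chi'(s)-\chi'(s_0)\text{ has the sign of }s-s_0 .\tag{4}$$

The classical formulas for Gaussian maxima [David and Nagaraja 2003] give
$$E_4=\tfrac{3}{\sqrt\pi}\big(\tfrac12+\tfrac1\pi\arcsin\tfrac13\big)=1.02937\ldots,\qquad E_5=\tfrac{5}{2\sqrt\pi}\big(\tfrac12+\tfrac3\pi\arcsin\tfrac13\big)=1.16296\ldots$$
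So the chord of $\chi$ over $[1/\sqrt5,1/2]$ has slope
$$\frac{E_4/3-E_5/4}{1/2-1/\sqrt5}<0.993.$$
By the mean value theorem and (4), $\chi'$ is less than one and strictly increasing on $(0,1/\sqrt5]$.

Let $s_0=1/\sqrt k$. Since $\chi(0+)=0$, we get $\alpha_k=\chi(s_0)/s_0\le\alpha_5<0.651$ and $\alpha_k<\chi'(s_0)<1$. Set $\beta=\alpha_k/\chi'(s_0)$. By (4), $\chi$ lies above its tangent at $s_0$ everywhere. Evaluating at $s_0\sqrt Q$ gives the lemma. ∎

### 2.3 Combining Two Races

Fix $k\ge5$, write $\alpha=\alpha_k$, and take $\beta$ from Lemma 2.2. Put
$$\lambda_\pm=\frac{1\pm\alpha}2,\qquad\omega=1-\beta,\qquad\omega_\pm=\frac{\omega}{1\pm\alpha}.$$
Then $\omega^2<\omega_+<\omega_-<1$ and $\lambda_\pm\omega_\pm=\omega/2$. For $P\ge0$, define
$$Q_\pm=(1-\omega_\pm)P+\omega_\pm,\qquad W_\pm=1+\frac{\sqrt{Q_\pm}-1}{\beta},$$
$$W=\lambda_+W_++\lambda_-W_-,\qquad D=\frac\alpha2(W_+-W_-).$$
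Both $W_\pm$ are positive, because $Q_\pm>\omega^2$.

LEMMA 2.3. *For every $P\ge0$, we have $W^2-D^2\ge P$.*

PROOF. Let $a=\sqrt{Q_+}-1$ and $b=\sqrt{Q_-}-1$. Let $m_1=\lambda_+a+\lambda_-b$ and $m_2=\lambda_+a^2+\lambda_-b^2$. Then
$$2m_1+m_2=\beta(P-1),\qquad m_1^2=m_2-(1-\alpha^2)(a-b)^2/4 .$$
Since $\beta W=\beta+m_1$ and $\beta D=\alpha(a-b)/2$, it follows that
$$\beta^2(W^2-D^2-P)=\omega m_2-(a-b)^2/4 .$$
If $P=1$, this is zero. Otherwise, using $Q_-\ge\omega_-$,
$$0\le\frac{a-b}{a}=\frac{\omega_--\omega_+}{1-\omega_+}\cdot\frac{\sqrt{Q_+}+1}{\sqrt{Q_+}+\sqrt{Q_-}}\le\omega_-\cdot\frac1{\sqrt{\omega_-}} .$$
As $\alpha^2<1/2$, we conclude that
$$(a-b)^2\le\omega_-a^2\le2(1-\alpha^2)\omega_-a^2=4\omega\lambda_+a^2\le4\omega m_2 .\qquad∎$$

THEOREM 2.4. *Let $k=2$ or $k\ge5$. Let $u_1,\dots,u_k$ be pairwise orthogonal vectors in a Euclidean space, whose sum $u_0$ has length one. Let $g$ be a standard Gaussian vector in $u_0^\perp$, and let $\xi$ be an independent sign with mean $\alpha_k$. Then for all vectors $a_1,\dots,a_k$,*
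$$\mathbb E\max_j\langle a_j,\xi u_0+g\rangle\ \ge\ \alpha_k\sum_j\langle a_j,u_j\rangle .$$

PROOF. Let $k\ge5$. Put $p_j=|u_j|^2$ and $w_j=u_j-p_ju_0\in u_0^\perp$. It suffices to couple $(\xi,g)$ with an index $J$ so that
$$\mathbb E[\xi\mathbf 1_{J=j}]=\alpha p_j,\qquad\mathbb E[g\mathbf 1_{J=j}]=\alpha w_j,\tag{5}$$
because the maximum is at least $\langle a_J,\xi u_0+g\rangle$.

A subscript $l$ will denote evaluation at $P=kp_l$. The numbers $q_l^\pm=Q_{\pm,l}/k$ form two positive probability vectors. Draw $\xi$ first. Given $\xi=\pm1$, draw $(h,J)$ from Lemma 2.1 with $q=q^\pm$ and $c_l=\alpha W_{\pm,l}/\sqrt k$. Lemma 2.2 shows that these values are allowed. In both cases $h$ is standard Gaussian, so it is independent of $\xi$. The first half of (5) holds because $\lambda_+q^+-\lambda_-q^-=\alpha p$.

Let $z_j=\mathbb E[h\mathbf 1_{J=j}]$. We claim that for every $x\in\mathbf R^k$,
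$$\Big|\sum_jx_jz_j\Big|^2\ \ge\ \alpha^2\Big(\sum_jp_jx_j^2-\langle p,x\rangle^2\Big)=\alpha^2\Big|\sum_jx_jw_j\Big|^2.\tag{6}$$
Neither side changes when a constant is added to every $x_j$. So assume $\langle\lambda_+q^++\lambda_-q^-,x\rangle=0$, and put $r=\langle p,x\rangle$. If $\bar x$ is the average of the $x_j$, the assumption says $r+\omega(\bar x-r)=0$. Hence
$$\lambda_\pm\langle q^\pm,x\rangle=\lambda_\pm\big(r+\omega_\pm(\bar x-r)\big)=\pm\alpha r/2.$$
The $l$th coordinate of $\sum_jx_jz_j$ is therefore
$$\frac{\alpha}{\sqrt k}\sum_\pm\lambda_\pm W_{\pm,l}\big(x_l-\langle q^\pm,x\rangle\big)=\frac\alpha{\sqrt k}(W_lx_l-D_lr).$$
Now $(W_lx_l-D_lr)^2\ge kp_l(x_l^2-r^2)$. This is trivial if $x_l^2<r^2$. Otherwise it follows from Lemma 2.3 and the identity
$$(W_lx_l-D_lr)^2=(W_l^2-D_l^2)(x_l^2-r^2)+(W_lr-D_lx_l)^2 .$$
Summing over $l$ proves (6).

By (6), there is a linear contraction $B:\mathbf R^k\to u_0^\perp$ with $Bz_j=\alpha w_j$ for all $j$. Let $g=Bh+(I-BB^{\mathsf T})^{1/2}g'$, where $g'$ is a fresh standard Gaussian in $u_0^\perp$. Then $g$ is standard Gaussian, is independent of $\xi$, and satisfies (5).

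For $k=2$, subtracting $(a_1+a_2)/2$ from both vectors changes the two sides equally. So let $a_1=-a_2=a$. The right side is at most $\sqrt{2/\pi}\,|a|$. The left side is $f(\mu)=\mathbb E|\mu+\sigma h|$, where $\mu^2+\sigma^2=|a|^2$ and $h\sim N(0,1)$. Since $f'(\mu)/\mu$ decreases for $\mu>0$, the even function $f$ is concave in $\mu^2$. For an independent $h'\sim N(0,1)$, Jensen's inequality gives $f(\mu)\ge\mathbb Ef(\mu h')=\sqrt{2/\pi}\,|a|$. ∎

To obtain (1), work in $L^2$. Take $a_j=Z_j$, and let $u_j$ be the indicator that $j$ is the first index attaining the maximum.

For $k=3,4$, the theorem holds with $\alpha_5$ in place of $\alpha_k$. To see this, pad to five pairs with $u_j=0$ and $a_j=a_1$.

## 3. APPROXIMATION ALGORITHMS

### 3.1 A Fixed Number of Segments

A *vector solution* consists of:

- a Euclidean space $\mathcal H$ and a unit vector $u_0\in\mathcal H$;
- for each customer $i$, pairwise orthogonal vectors $u_{i1},\dots,u_{ik}$ with sum $u_0$;
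- linear maps $X_1,\dots,X_k:\mathcal H\to\mathbf R^d$ of Frobenius norm at most one.

Its *value* is $\sum_{i,j}\langle v_i,X_ju_{ij}\rangle$. Maximizing the value is a semidefinite program in the inner products among $u_0$, the $u_{ij}$, and the rows of the $X_j$. Ordinary solutions are the case $\mathcal H=\mathbf R$.

Gaussian rounding respects the length constraints only in mean square, so we must also control fluctuations. Define the *spread* of a vector solution as the largest operator norm of any $X_j$ restricted to $u_0^\perp$. Write $\alpha=\alpha_k$, or $\alpha=\alpha_5$ if $k\in\{3,4\}$.

ROUNDING ALGORITHM: Draw $\xi$ and $g$ as in Theorem 2.4. Set $x_j=X_j(\xi u_0+g)$ and $\Lambda=\max(1,|x_1|,\dots,|x_k|)$. Return $x/\Lambda$.

LEMMA 3.1. *If the vector solution has value $V$ and spread $\sigma$, then*
$$\mathbb EF(x/\Lambda)\ge\alpha V-\sqrt k\,\sigma\,\mathrm{OPT}.$$

PROOF. Apply Theorem 2.4 to each customer, with $a_j=X_j^{\mathsf T}v_i$. This gives $\mathbb EF(x)\ge\alpha V$.

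Given $\xi$, the length $|x_j|$ has mean square at most one and is a $\sigma$-Lipschitz function of $g$. By the Gaussian Poincaré inequality, its variance is at most $\sigma^2$. Hence $\mathbb E(|x_j|-1)_+^2\le\sigma^2$, and so $\mathbb E(\Lambda-1)\le\sqrt k\,\sigma$. Finally,
$$F(x)=\Lambda F(x/\Lambda)\le F(x/\Lambda)+(\Lambda-1)\mathrm{OPT}.\qquad∎$$

Small spread is not a convex constraint. We obtain it by guessing the optimal policies along the directions that fluctuate, and then averaging several solutions.

LEMMA 3.2. *For fixed $k$ and $\eta>0$, one can compute in polynomial time a list of $O(1)$ vector solutions, one of which has value at least $(1-\eta)\mathrm{OPT}$ and spread at most $4\eta$.*

PROOF. Let $L=\lceil\eta^{-2}\rceil$. We build increasing subspaces $U_t\subseteq\mathbf R^d$, with orthogonal projections $\Pi_t$, starting from $U_1=\{0\}$. For $t=1,\dots,kL^2$, do the following.

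(i) Take a finite subset of the unit ball of $U_t$ that contains, for each $z$ in that ball, a point $y$ with $|y|\le|z|$ and $|y-z|\le\eta$. A fine grid will do. Branch over all $k$-tuples $y_1^t,\dots,y_k^t$ from this set.

(ii) Find a vector solution $(u^t,X^t)$ of maximum value subject to the linear constraints $\Pi_tX_j^t=y_j^t(u_0^t)^{\mathsf T}$.

(iii) Let $B_j^t=(I-\Pi_t)X_j^t$. Form $U_{t+1}$ by adjoining to $U_t$ the left singular vectors of all the $B_j^t$ whose singular values exceed $\eta$.

Each step adds at most $k/\eta^2$ dimensions, so the search tree has constant size.

Divide each branch into $kL$ windows of $L$ consecutive steps. For each window, output the direct sum of its solutions: concatenate the corresponding vectors, place the corresponding matrices side by side, and scale both by $L^{-1/2}$. This is a vector solution, and its value is the average over the window.

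Let $x^*$ be optimal, and follow the branch on which $y_j^t$ approximates $\Pi_tx_j^*$ as in (i). The policies $y_j^t+(I-\Pi_t)x_j^*$, together with the optimal partition, are feasible in (ii). Each is within $\eta$ of $x_j^*$, and the lengths of the optimal group sums add up to OPT. So every solution on this branch has value at least $(1-\eta)\mathrm{OPT}$.

The quantity $\sum_j|\Pi_tx_j^*|^2$ is nondecreasing and at most $k$. Over some window, beginning at step $t_0$, it therefore grows by at most $1/L\le\eta^2$. Put $c_j=\Pi_{t_0}x_j^*$. Then $|y_j^t-c_j|\le2\eta$ throughout this window.

For a unit vector $w$, step (iii) gives
$$|(B_j^t)^{\mathsf T}w|^2\le\eta^2+|(\Pi_{t+1}-\Pi_t)w|^2,$$
and the last terms sum over $t$ to at most one. So the direct sum for this window satisfies
$$\big|(X_j-c_ju_0^{\mathsf T})^{\mathsf T}w\big|\le2\eta+\sqrt{\eta^2+1/L}\le4\eta .$$
On $u_0^\perp$, the maps $X_j$ and $X_j-c_ju_0^{\mathsf T}$ agree. ∎

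**Proof of Theorem 1.1(1):** Take $\eta=\epsilon/(10\sqrt k)$ and round every solution on the list. One of them gives expected value at least $(\alpha-\epsilon/2)\mathrm{OPT}$. No outcome exceeds OPT, so it gives at least $(\alpha-\epsilon)\mathrm{OPT}$ with probability at least $\epsilon/2$. Repeat, and keep the best result. ∎

### 3.2 Many Segments

The search tree above is exponential in $k$. For large $k$ we can dispense with it.

THEOREM 3.3. *A randomized algorithm running in time polynomial in the input size and $k$ achieves ratio $(1-o(1))\alpha_k$ as $k\to\infty$.*

PROOF. Let $\tau=k^{-1/2}$, and solve the concave program
$$S=\max\Big\{\sum_i(v_i^{\mathsf T}Cv_i)^{1/2}\ :\ 0\preceq C\preceq\tau I,\ \operatorname{tr}C\le1\Big\}.$$
For optimal policies $x^*$, let $C^*=\frac1k\sum_jx_j^*x_j^{*\mathsf T}$. Let $\Pi$ project onto the eigenvectors of $C^*$ with eigenvalue above $\tau$. Both $\tau\Pi$ and $C'=(I-\Pi)C^*(I-\Pi)$ are feasible, and
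$$\langle v_i,x_j^*\rangle\le|\Pi v_i|+(k\,v_i^{\mathsf T}C'v_i)^{1/2}.$$
Hence $\mathrm{OPT}\le(k^{1/4}+\sqrt k)S$.

Draw $x_1,\dots,x_k$ independently from $N(0,C)$, where $C$ is optimal, and let $\Lambda=\max_j|x_j|$. Then $\mathbb EF(x)=E_kS$. Gaussian concentration gives $\mathbb E\Lambda\le\ell$, where $\ell=1+\sqrt{2\tau\ln k}$. The variable
$$F(x)-(1-1/k)E_kS\Lambda/\ell$$
has mean at least $E_kS/k$ and second moment at most $k^{O(1)}S^2$. So it is positive with probability $k^{-O(1)}$, and $k^{O(1)}$ trials suffice. When it is positive, $F(x/\Lambda)\ge(1-o(1))\alpha_k\mathrm{OPT}$. ∎

## 4. THE MATCHING LOWER BOUND

We construct customers for which there are two possibilities. Either some $k$ policies separate them almost perfectly, or every $k$ policies produce almost Gaussian utilities. We use three known results.

FACT A [Aaronson et al. 2009, Theorem 1; Harrow and Montanaro 2013, Lemmas 6 and 7]. *Fix $\delta>0$. From a 3SAT formula with $m$ clauses one can compute, in time $2^{\sqrt m\,\mathrm{polylog}\,m}$, a real symmetric matrix $0\preceq M\preceq I$ on $\mathbf R^N\otimes\mathbf R^N$ with these properties.*

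- *If the formula is satisfiable, then $M(z\otimes z)=z\otimes z$ for some unit vector $z$.*
- *Otherwise $\langle a\otimes b,M(a\otimes b)\rangle\le\delta$ for all unit vectors $a,b$.*

Here $M$ is the real part of the accepting operator of the two-prover protocol. Taking the real part is harmless, since the honest provers send identical states with real amplitudes.

For $g\sim N(0,I_N)$, let $h_t(g)$ be the normalized Hermite tensor of order $t\ge1$. It is the symmetric tensor with $\langle h_t(g),z^{\otimes t}\rangle=\mathrm{He}_t(\langle g,z\rangle)/\sqrt{t!}$ for all unit $z$. The map $f\mapsto\langle h_t(g),f\rangle$ is an isometry from symmetric tensors to mean-zero random variables, and different orders give orthogonal variables. A *flattening* of $f$ is its arrangement as an $N^r\times N^{t-r}$ matrix, for $0<r<t$.

FACT B [Nualart and Peccati 2005; Peccati and Tudor 2005]. *Consider a sequence of random vectors of fixed length, whose coordinates have the form $\langle h_t(g),f\rangle$ with $f$ symmetric. The order of each coordinate is fixed, while $N$ and $f$ may vary. Suppose the covariance matrices converge, and $\|A^{\mathsf T}A\|_F\to0$ for every flattening $A$ of every $f$. Then the vectors converge in law to a centered Gaussian with the limiting covariance.*

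FACT C [Mulgund 2026, Corollary 2.7]. *A centered Gaussian vector in $\mathbf R^k$ whose coordinates have variance at most one has expected maximum at most*
$$E_k\sqrt{k/(k-1)}=\alpha_k\sqrt{k-1}.$$

Fact C is needed only for the exact constant. The elementary bound $\sqrt{2\ln k}$ in its place gives the threshold up to a factor $1+o(1)$.

### The Customers

Take $M$ from Fact A. Let $\Sigma_t$ be the projection onto symmetric tensors of order $t$. Put $K_1=I$, and for $t\ge2$ put
$$M_t=\Sigma_t(M\otimes I)\Sigma_t,\qquad K_t=M_t^{\lceil1/\delta\rceil}.$$
For a constant $T$, define the random customer
$$v=\big(K_1h_1(g),\dots,K_Th_T(g)\big)\in\mathbf R^d,\qquad d=N+\dots+N^T.$$
It has mean zero and covariance at most $I$. Let $\mathcal V$ be the maximum of $\mathbb E\max_j\langle v,x_j\rangle$ over policies $x_1,\dots,x_k$ in the unit ball.

LEMMA 4.1. *For every $k$ and $\eta>0$ there is $T$ such that, for every $\delta$, satisfiable formulas have $\mathcal V\ge\sqrt{k-1}-\eta$.*

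PROOF. Divide the real line into intervals $I_1,\dots,I_k$ of Gaussian measure $1/k$. Let $\phi_j=(k\mathbf 1_{I_j}-1)/\sqrt{k-1}$. Each $\phi_j$ has mean zero and variance one, and $\max_j\phi_j=\sqrt{k-1}$ everywhere.

Expand $\phi_j=\sum_{t\ge1}c_{jt}\mathrm{He}_t/\sqrt{t!}$. Choose $T$ so that truncating at degree $T$ changes each $\phi_j$ by at most $\eta/k$ in $L^2$. The policy $x_j=(c_{jt}z^{\otimes t})_{t\le T}$ has length at most one. Since $K_t$ fixes $z^{\otimes t}$, the utility $\langle v,x_j\rangle$ is the truncation of $\phi_j$ evaluated at $\langle g,z\rangle$. The expected maximum therefore loses at most $\eta$. ∎

LEMMA 4.2. *For every $k$, $T$ and $\eta>0$ there is $\delta>0$ such that unsatisfiable formulas have $\mathcal V\le\alpha_k\sqrt{k-1}+\eta$.*

PROOF. Let $t\ge2$, $|x|\le1$ and $f=K_tx$. Then $f$ is symmetric and $|f|\le1$. We first bound its flattenings.

Fix $0<r<t$, and let $M'$ be $M$ acting on tensor positions $r$ and $r+1$. By the symmetry of $f$,
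$$|(I-M')f|^2\le\langle f,(I-M')f\rangle=\langle f,(I-M_t)f\rangle\le\max_{0\le\lambda\le1}\lambda^{2\lceil1/\delta\rceil}(1-\lambda)\le\delta .$$
Let $a$ and $b$ be unit tensors of orders $r$ and $t-r$. Slice them along coordinate bases as $a=\sum_\iota e_\iota\otimes a_\iota$ and $b=\sum_\kappa b_\kappa\otimes e_\kappa$, with $a_\iota,b_\kappa\in\mathbf R^N$. Fact A gives
$$|M'(a\otimes b)|^2\le\sum_{\iota,\kappa}\langle a_\iota\otimes b_\kappa,M(a_\iota\otimes b_\kappa)\rangle\le\delta .$$
Writing $I=M'+(I-M')$, we get $|\langle f,a\otimes b\rangle|\le2\sqrt\delta$. So each flattening $A$ of $f$ satisfies
$$\|A^{\mathsf T}A\|_F\le\|A\|_{\rm op}\|A\|_F\le2\sqrt\delta.$$

Suppose the lemma fails. Take a sequence of counterexamples with $\delta\to0$, together with their optimal policies $x_j=(x_{jt})_{t\le T}$. Pass to a subsequence on which the covariances of the $kT$ variables $\langle h_t(g),K_tx_{jt}\rangle$ converge. By Fact B, the vector $(\langle v,x_j\rangle)_{j\le k}$ converges in law to a centered Gaussian with variances at most one. Its maximum is bounded in $L^2$, so the expected maxima converge as well. This contradicts Fact C. ∎

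**Proof of Theorem 1.1(2):** Choose $\eta$ small in terms of $\epsilon$, then $T$ by Lemma 4.1, then $\delta$ by Lemma 4.2. Sample $n$ independent copies of $v$. The maximum is a 1-Lipschitz function on $\mathbf R^k$. So symmetrization and the vector contraction inequality [Maurer 2016] give, with independent uniform signs $s_{ij}$,
$$\mathbb E\sup_x\Big|\frac{F(x)}n-\mathbb E\max_j\langle v,x_j\rangle\Big|\le\frac{O(1)}n\,\mathbb E\sup_x\sum_{i,j}s_{ij}\langle v_i,x_j\rangle=O\big(k\sqrt{d/n}\big).$$
For a suitable $n=O(k^2d/\eta^2)$, we therefore have $|\mathrm{OPT}/n-\mathcal V|\le\eta$ with probability $0.99$.

To obtain unit vectors, replace $v_i$ by $\lfloor|v_i|/\eta\rfloor$ copies of $v_i/|v_i|$. The new objective, multiplied by $\eta$, differs from the old one by at most $\eta n$. The expected number of copies is at most $n\sqrt d/\eta$.

For small $\eta$, an $(\alpha_k+\epsilon)$-approximation now distinguishes the cases of Lemmas 4.1 and 4.2. The construction takes time $2^{\sqrt m\,\mathrm{polylog}\,m}$, so a polynomial-time approximation would refute randomized ETH. ∎

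The same proof excludes running time $s^{(\log s)^{1-\gamma}}$ on inputs of size $s$, for any fixed $\gamma>0$.

## 5. COMBINATORIAL SEGMENTATION PROBLEMS

Now replace the ball by decision sets $\mathcal D_d\subseteq\{0,1\}^d$ that contain the origin. Utilities are still linear and may take either sign, and $k$ is part of the input. Call the family *small* if $|\mathcal D_d|\le2^{(\log d)^{O(1)}}$.

Since the family is arbitrary, we measure complexity by circuit size. We assume that for some $\gamma>0$, 3SAT on inputs of length $s$ requires circuits of size $2^{s^\gamma}$ for all large $s$.

THEOREM 5.1. *Under this assumption, segmentation over $(\mathcal D_d)$ has a constant-factor approximation of quasi-polynomial size if and only if the family is small. If it is not small, then for each fixed power of two $k\ge4$ and each $\epsilon>0$, such circuits cannot achieve ratio $\sqrt{2\ln k/(k-1)}+\epsilon$.*

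PROOF. For a small family, store the list of decisions and run the greedy algorithm. Its ratio is at least $1-(1-1/k)^{k-1}\ge1/2$ [Kleinberg et al. 2004, Theorem 4.4].

For the converse, let $K=k-1$, and let $c^1,\dots,c^k\in\{\pm1\}^K$ be the Hadamard code with its constant coordinate removed. These words form a group under coordinatewise multiplication, and they sum to zero.

Consider $\pm1$ variables divided into $K$ classes. A *constraint* lists one variable $w_p$ from each class $p$, together with signs $\sigma_p$. Under an assignment $z$, its *pattern* is $(\sigma_pz_{w_p})_{p\le K}$. Chan [2016, Section 5] gives, for any $\eta>0$, a polynomial reduction from 3SAT to distinguishing these two cases:

- Some assignment makes a $1-\eta$ fraction of the patterns codewords.
- Under every assignment, the pattern of a random constraint is within total variation distance $\eta$ of uniform.

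Replace each constraint by the $k$ constraints obtained by multiplying its signs by a codeword. This preserves both cases. Make each constraint a customer $\sum_p\sigma_pe_{w_p}$. These customers sum to zero.

In the first case, let $z$ be the good assignment. Define policies by $z^j_w=c^j_pz_w$ for $w$ in class $p$. A customer whose pattern is a codeword receives $K$. Every customer receives at least zero, since $\sum_jz^j=0$. So the average utility is at least $(1-\eta)K$.

In the second case, the utility $Y_j$ of any one policy is within distance $\eta$ of a sum of $K$ independent uniform signs. Apply the bound $\mathbb E\max_jY_j\le\lambda^{-1}\ln\sum_j\mathbb Ee^{\lambda Y_j}$ with $\lambda=\sqrt{2\ln k/K}$. It shows that the average utility of any $k$ policies is at most $\sqrt{2K\ln k}+O_k(\eta)$. This establishes the gap over the cube.

Let $m_d$ be the largest number of coordinates on which $\mathcal D_d$ realizes every 0/1 pattern. The lemma of Sauer [1972] and Shelah [1972] gives $|\mathcal D_d|\le(d+1)^{m_d}$. Any instance above with at most $m_d$ variables can be placed on these coordinates. Because the customers sum to zero, passing from $\pm1$ to 0/1 values simply halves the objective.

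If the family is not small, then for every $C$ there are infinitely many $d$ with $m_d\ge(\log d)^C$. Suppose Chan's reduction has size $s^c$. For these $d$ we can encode formulas of length $s=\lfloor(\log d)^{C/c}\rfloor$. An approximation of size $2^{(\log d)^b}$ would decide them in size $2^{O(s^{bc/C})}$. Taking $C$ large contradicts the assumption. ∎

A $c$-approximate greedy step yields ratio at least $1-e^{-1/(2c)}$ for every $k\ge2$ [Kleinberg et al. 2004, Theorem 4.3]. So for families that are not small, no such step can be implemented in quasi-polynomial time, whatever the constant $c$.

The lower bound does not use the origin. It becomes NP-hardness whenever $d^{\Omega(1)}$ coordinates that realize every pattern can be found efficiently. This is the case for the spanning trees, matchings and tours of a complete graph.

## 6. DISCUSSION AND OPEN PROBLEMS

The constant $\alpha_k$ has a simple meaning. A semidefinite program controls two moments of each customer's utilities, and Theorem 2.4 says how much value those two moments guarantee. Section 4 shows that, in the worst case, an efficient algorithm can secure no more.

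Three questions remain. The first is whether Theorem 2.4 holds with the constants $\alpha_3$ and $\alpha_4$. Our proof needs $\beta>\alpha_k$, which we obtain only for $k\ge5$. A positive answer would complete Theorem 1.1 with no other change.

The second is whether ratio $\alpha_k+\epsilon$ is NP-hard for $k\ge3$, as it is for $k=2$. Our reduction is polynomial after Fact A, so a polynomial-time version of that fact would give NP-hardness under randomized reductions.

The third is whether Theorem 5.1 remains true, under a suitable hypothesis, with "polynomial" in place of "quasi-polynomial" on both sides. That would make the vertex condition of Kleinberg, Papadimitriou and Raghavan exactly necessary for 0/1 problems.
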